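# When Is the Trade-off Inevitable? Watermark Strength and Speculative Sampling Efficiency for Gaussian Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a finite vocabulary, no non-trivial unbiased watermark keeps both its strength and the optimal acceptance rate of speculative sampling. Speculative sampling is also used for diffusion steps, where the target and the draft are Gaussians on $\mathbb R^d$ with a common covariance. We ask whether the trade-off is still inevitable there. The answer depends on the noise level $\sigma$ that the watermark must survive. For small $\sigma$ the no-go theorem fails: we construct an exactly unbiased watermark, supported on a secret shifted lattice, that has exactly the optimal acceptance rate for every target and every draft. For $\sigma>1$ the no-go theorem returns: any such watermark gives a model-agnostic detector only $O(\log d)$ nats, against $\Theta(d)$ without acceleration. If rejections may grow by a factor $\kappa>1$, we determine the optimal strength per coordinate in closed form as $d\to\infty$, over all watermarks and all model-agnostic scores.

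## 1 Introduction

Unbiased watermarking [2] and speculative sampling [3, 4] both change how a token is sampled without changing its distribution. Hu and Huang [1] combined them in the *two reweight framework* and proved a no-go theorem. With more than two tokens, a reweighting that maintains both watermark strength and sampling efficiency must be trivial.

Their proof compares each distribution with distributions supported on two tokens, so it needs a very rich family of models. The other main use of speculative sampling involves a much smaller family. In a diffusion step, the target and the draft are Gaussians that differ only in their means [5]. The same holds for continuous tokens with a Gaussian head of fixed variance. This raises the following question.

> *For Gaussian tokens, can a detectable watermark keep the optimal acceptance rate? In general, how much strength does each extra rejection buy?*

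A continuous token can carry unlimited information in its low-order digits. We therefore measure strength after Gaussian noise of level $\sigma$ has been added, in units of the sampling noise. The answer is governed by

$$
C(\kappa,\sigma)=\frac12\log\frac{1+\sigma^2+\sqrt{(1+\sigma^2)^2-4\sigma^2/\kappa^2}}{2\sigma^2}. \tag{1}
$$

This function increases from $C(1,\sigma)=\max\{0,\log(1/\sigma)\}$ to $C(\infty,\sigma)=\frac12\log(1+\sigma^{-2})$.

Our contributions are as follows.

- We prove a quantitative no-go theorem for Gaussian tokens, valid in every dimension $d\ge2$.
- We show that strength and efficiency can both be maintained exactly. The watermark is built from integral lattices and comes within one nat per coordinate of the upper bound.
- We give two further algorithms, each maintaining one of the two objectives. Both attain the optimal strength per coordinate.

| Requirement | Optimal strength per coordinate, $d\to\infty$ | Theorems |
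|---|---|---|
| Both maintained, $\sigma<1$ | between $\log(1/\sigma)-1$ and $\log(1/\sigma)$ | 1, 5 |
| Both maintained, $\sigma\ge1$ | $0$ | 1 |
| Strength maintained, rejections multiplied by at most $\kappa>1$ | $C(\kappa,\sigma)$ | 1, 9 |
| Efficiency maintained, output may depend on the draft model | $C(\infty,\sigma)$ | 10 |

The closest later works treat finite vocabularies. They compute trade-off curves within chosen families of watermarks [6], or avoid the obstruction by letting the output depend on the draft model [6] or by using several drafts [7]. To our knowledge, the Gaussian case has not been studied, and the third row is its first optimal trade-off curve.

## 2 Preliminary

Throughout, $d\ge2$ and logarithms are natural. We write $\phi_v$ for the density of $\mathcal N(0,vI_d)$ and set $\phi=\phi_1$. After rescaling, the target is $P_\mu=\mathcal N(\mu,I_d)$ and the draft is $P_\nu$. Without a watermark, the optimal rejection probability is

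$$
\operatorname{TV}(P_\mu,P_\nu)=\tau(|\mu-\nu|),\qquad \tau(t)=2\Phi(t/2)-1\le t/\sqrt{2\pi},
$$

where $\Phi$ is the standard normal distribution function. The function $\tau$ is concave on $[0,\infty)$.

A *watermark* consists of a random code $E$ in a standard Borel space and a probability kernel $R_E(\mu)$ on $\mathbb R^d$. All our watermarks are *unbiased*: $\mathbb E\,R_E(\mu)=P_\mu$ for every $\mu$.

The detector knows $E$ but neither model. It sees $Y=X+\sigma Z$, where $X\sim R_E(\mu)$ and $Z$ is an independent standard Gaussian. A *score* is a measurable function $S(y,E)$, bounded below, with $\mathbb E\,e^{S(y,E)}\le1$ for every fixed $y$. For content independent of the codes, the sum of the scores over independently coded steps exceeds $s$ with probability at most $e^{-s}$. We define the *strength* as

$$
W_\sigma(R)=\sup_S\ \inf_{\mu}\ \mathbb E\,S(X+\sigma Z,E).
$$

This is the negative log P-value per token that a likelihood-agnostic score guarantees on average, the analogue of the quantity measured in [1].

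Related works are discussed in Appendix A.

## 3 Two Reweight Framework for Gaussian Tokens

In the framework of [1], a draft token $\tilde X\sim R'_E(\nu)$ is turned into an output $X$ by a kernel that may depend on $E$, $\mu$ and $\nu$. The draft is rejected if $X\neq\tilde X$. The *watermark strength is maintained* if the law of $X$ given $E$ is $R_E(\mu)$, whatever the draft model. The least possible rejection probability is then $\mathbb E\operatorname{TV}(R_E(\mu),R'_E(\nu))$.

Suppose that this is at most $\kappa\,\tau(|\mu-\nu|)$ for all $\mu,\nu$. Taking $\nu=\mu$ gives $R'_E(\mu)=R_E(\mu)$ almost surely. We therefore say that $R$ has *overhead at most $\kappa$* if

$$
\mathbb E\operatorname{TV}\big(R_E(\mu),R_E(\nu)\big)\le\kappa\,\tau(|\mu-\nu|)\qquad\text{for all }\mu,\nu. \tag{2}
$$

By convexity, $\kappa\ge1$. Overhead $1$ means that the *sampling efficiency is maintained* as well, which is the case that [1] excludes for finite vocabularies. Let $W^*_d(\kappa,\sigma)$ be the supremum of $W_\sigma(R)$ over all watermarks satisfying (2).

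## 4 No-go Theorem

**Theorem 1 (No-go Theorem for Gaussian Tokens).** *For all $\kappa\ge1$ and $\sigma>0$,*

$$
W_d^*(\kappa,\sigma)\le d\;C\big((4d)^{1/(2d)}\kappa,\ \sigma\big).
$$

*In particular, for $\sigma>1$,*

$$
W_d^*(\kappa,\sigma)\le\frac{d\log\kappa+\frac12\log(4d)}{\sigma^2-1}.
$$

**Remark 2 (Three regimes).** The number $z=e^{2C(\kappa,\sigma)}$ is the larger root of

$$
(z-1)(z-\sigma^{-2})=(1-\kappa^{-2})\,\sigma^{-2}. \tag{3}
$$

As $\kappa\downarrow1$, the curve has a positive limit if $\sigma<1$. It vanishes like $\sqrt{\kappa-1}$ if $\sigma=1$, and like $\kappa-1$ if $\sigma>1$. At $\sigma=1$, ten percent more rejections correspond to about half of the unconstrained strength.

The proof uses two lemmas. The first says that low overhead prevents the code and the token from locating the mean. It is proved in Appendix B. Here $h$ denotes differential entropy.

**Lemma 3 (Low Overhead Hides the Mean).** *Let $R$ satisfy (2). Let $\mu\sim\mathcal N(0,T^2I_d)$ be independent of $E$, and let $X\sim R_E(\mu)$. Then*

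$$
h(\mu\mid X,E)\ge\frac d2\log\frac{2\pi e}{\kappa_T^2},\qquad \kappa_T=(4d)^{1/(2d)}(\kappa+1/T).
$$

**Lemma 4 (Sharpened Talagrand Inequality [10, Theorem 2.3]).** *Let $N\in\mathbb R^d$ have a finite second moment and a conditional density given $F$. Then $(N,F)$ can be coupled with a standard Gaussian $Z_1$, independent of $F$, so that*

$$
\mathbb E\langle N,Z_1\rangle\ge d\,(2\pi e)^{-1/2}\,e^{h(N\mid F)/d}.
$$

*Proof of Theorem 1.* Take $\mu$ and $X$ as in Lemma 3, and put $F=(X,E)$ and $N=\mu-X$. By unbiasedness, $N$ is a standard Gaussian independent of $\mu$. Since $h(N\mid F)=h(\mu\mid F)$, the two lemmas give a standard Gaussian $Z_1$, independent of $F$, with $\mathbb E\langle N,Z_1\rangle\ge d/\kappa_T$.

Let $Z_2$ be a standard Gaussian independent of everything else. For $0\le\rho<1$, set

$$
Z=\rho Z_1+\sqrt{1-\rho^2}\,Z_2,\qquad Y=X+\sigma Z .
$$

The vector $Z$ is correlated with $\mu$, but it is a standard Gaussian independent of $(X,E)$. So $(Y,E)$ has the law that the detector sees when $\mu$ is drawn from the prior. By the Donsker–Varadhan inequality, every score has $\mathbb E\,S(Y,E)\le I(E;Y)$. Hence $W_\sigma(R)\le I(E;Y)$.

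Since $\mu$ is independent of $E$, expanding $h(\mu,Y\mid E)$ in two ways gives

$$
I(E;Y)=h(Y)-h(\mu)+h(\mu\mid Y,E)-h(Y\mid\mu,E).
$$

We bound the terms separately.

- As $Y\sim\mathcal N(0,(T^2+1+\sigma^2)I_d)$, we have $h(Y)-h(\mu)\to0$ when $T\to\infty$.
- As $\mu-Y=N-\sigma Z$, we have $\mathbb E|\mu-Y|^2\le d(1+\sigma^2-2\sigma\rho/\kappa_T)$. Therefore $h(\mu\mid Y,E)\le\frac d2\log\big(2\pi e(1+\sigma^2-2\sigma\rho/\kappa_T)\big)$.
- Conditioning further, $h(Y\mid\mu,E)\ge h(Y\mid\mu,F,Z_1)=\frac d2\log\big(2\pi e\,\sigma^2(1-\rho^2)\big)$.

Letting $T\to\infty$ and writing $\kappa'=(4d)^{1/(2d)}\kappa$, we obtain

$$
W_\sigma(R)\le\frac d2\log\frac{1+\sigma^2-2\sigma\rho/\kappa'}{\sigma^2(1-\rho^2)}. \tag{4}
$$

For $A>2B\ge0$, the minimum of $(A-2B\rho)/(1-\rho^2)$ over $[0,1)$ is $(A+\sqrt{A^2-4B^2})/2$. This proves the first claim.

For $\sigma>1$, equation (3) at $\kappa'$ gives $z-1\le(1-\kappa'^{-2})/(\sigma^2-1)$. Hence $C(\kappa',\sigma)\le(\log\kappa')/(\sigma^2-1)$, which is the second claim. ∎

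For $\rho=0$ the argument needs neither lemma. So every unbiased scheme, whatever its overhead, has strength at most $d\,C(\infty,\sigma)$.

## 5 Algorithms for Maintaining Watermark Strength, Sampling Efficiency, or Both

### 5.1 Maintaining Both

For $\sigma<1$, Theorem 1 leaves room for a strong watermark with overhead $1$. Such watermarks exist.

**Theorem 5 (Maintaining Both).**

1. *In every dimension there is an unbiased watermark with overhead exactly $1$ such that $R_E(\mu)$ is supported on a shifted lattice that depends only on $E$.*
2. *For every $\sigma>0$, watermarks of this kind give $\liminf_{d\to\infty}W^*_d(1,\sigma)/d\ge\log(1/\sigma)-1$.*

Without noise, one token thus identifies the watermark with no error of either type. With noise, the level at which $\Theta(d)$ strength stops being compatible with optimal acceptance lies between $1/e$ and $1$.

The construction rests on partitions of unity by radial functions. We write $\operatorname{vol}(L)$ for the covolume of a lattice $L$ and $L^*$ for its dual.

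**Lemma 6 (Radial Partitions of Unity Give Watermarks).** *Let $\phi=\sum_jp_jf_j$ be a finite mixture with $p_j>0$, where each $f_j(x)\ge0$ is a continuous nonincreasing function of $|x|$. Let $L_j$ be lattices with*

$$
\operatorname{vol}(L_j)\sum_{x\in L_j}f_j(x+y)=1\qquad\text{for all }y. \tag{5}
$$

*Let $E=(J,D)$, where $\Pr(J=j)=p_j$ and $D$ is uniform on $\mathbb R^d/L_J$. Let $R_E(\mu)$ put mass $\operatorname{vol}(L_J)f_J(x-\mu)$ on each $x\in L_J+D$. Then $R$ is unbiased, has overhead $1$, and satisfies*

$$
W_\sigma(R)\ge\sum_jp_j\log\operatorname{vol}(L_j)-\frac d2\log(2\pi e\sigma^2).
$$

By Poisson summation, (5) says that $\hat f_j(0)=1$ and that $\hat f_j$ vanishes at the nonzero points of $2\pi L_j^*$. Here $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. Since $\hat\phi$ has no zeros, one lattice is never enough. The next lemma shows that two incommensurable scales are.

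**Lemma 7 (Splitting the Gaussian).** *Let $0<\theta_1<1/e$ and $e\theta_1<c<1$. There is $\theta_2\in(0,\theta_1)$ with the following property. For all $p_1,p_2>0$ with $p_1+p_2=1$, there is $m_0$, independent of $d$, such that whenever the integer $m\ge m_0$ satisfies*

$$
2\pi m/\theta_1\ge(d/2+1)/c, \tag{6}
$$

*we can write $\phi=p_1f_1+p_2f_2$. Here each $f_j$ is a continuous probability density, nonincreasing in $|x|$, and*

$$
\hat f_j(\xi)=0\quad\text{whenever } |\xi|^2/2=2\pi k/\theta_j\text{ for an integer }k\ge m.
$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 5.* Fix $\theta_1,c,p_1,p_2$, and let $m\ge m_0$ satisfy (6). Suppose that $\Gamma$ is a lattice in which $|y|^2/2$ is an integer at least $m$ for every $y\ne0$. Put $L_j=\sqrt{2\pi\theta_j}\,\Gamma^*$. Then $2\pi L_j^*=\sqrt{2\pi/\theta_j}\,\Gamma$, and $\hat f_j$ vanishes at all its nonzero points. The periodization of $f_j$ is continuous because $f_j\le\phi/p_j$. So (5) holds and Lemma 6 applies. Taking $\Gamma=\sqrt{2m}\,\mathbb Z^d$ proves part 1.

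For part 2, write $d=2w+r$ with $4\mid w$ and $0\le r\le7$, and take $m=\lfloor w/(2\pi e)\rfloor$. Then $2\pi m/\theta_1\sim d/(2e\theta_1)$. Since $c>e\theta_1$, condition (6) and $m\ge m_0$ hold for large $d$.

We find $\Gamma$ by the Conway–Thompson argument [18]. By Siegel's formula [17, Ch. VII, §6.6], the mass-weighted average, over even unimodular lattices of rank $2w$, of the number of vectors with $|y|^2/2=k$ is

$$
\frac{(2\pi)^w}{(w-1)!\,\zeta(w)}\sum_{l\mid k}l^{w-1}\le\zeta(3)\,\frac{(2\pi)^wk^{w-1}}{(w-1)!}.
$$

The sum over $1\le k<m$ is at most $\zeta(3)(2\pi m)^w/w!\le\zeta(3)/\sqrt{2\pi w}<1$. So some even unimodular lattice $\Gamma_0$ has no nonzero vector with $|y|^2/2<m$.

Take $\Gamma=\Gamma_0\oplus\sqrt{2m}\,\mathbb Z^r$. Then $\log\operatorname{vol}(L_j)=\frac d2\log(2\pi\theta_j)-O(\log d)$, and Lemma 6 gives

$$
\liminf_{d\to\infty}\frac{W^*_d(1,\sigma)}d\ge\frac12\big(p_1\log\theta_1+p_2\log\theta_2-\log(e\sigma^2)\big).
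$$

Since $\theta_2$ does not depend on $p_2$, we may let $p_2\to0$ and then $\theta_1\to1/e$. ∎

The use of integral lattices is forced, as the following result shows. Its proof is also in Appendix B.

**Proposition 8 (Only Arithmetic Lattices Work).** *Let $d\ge5$. In any watermark of the form given in Lemma 6, the Gram matrix of every $L_j$ is a real multiple of a rational matrix.*

### 5.2 Maintaining Watermark Strength

Once any overhead is allowed, Theorem 1 is sharp.

**Theorem 9 (Maintaining Watermark Strength).** *For all $\kappa>1$ and $\sigma>0$, $\ \lim_{d\to\infty}W^*_d(\kappa,\sigma)/d=C(\kappa,\sigma)$.*

Fix $\kappa_0\in(1,\kappa)$ and $\varepsilon\in(0,1/2)$, and put $\eta=1-\kappa_0^{-2}$. For $a>0$, take independent $V\sim\mathcal N(0,aI_d)$ and $N'\sim\mathcal N(0,(1-\eta)I_d)$. Let $g_\mu(u,x)$ be the joint density of

$$
U=X-V,\qquad X=\mu-\sqrt{\eta/a}\,V+N'.
$$

Then $X\sim P_\mu$ and $U\sim\mathcal N(\mu,bI_d)$, where $b=1+2\sqrt{a\eta}+a$. The ratio $b/(a+\sigma^2)$ is the Rayleigh quotient of

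$$
\begin{pmatrix}1&\sqrt\eta/\sigma\\ \sqrt\eta/\sigma&\sigma^{-2}\end{pmatrix}
$$

at the vector $(\sqrt a,\sigma)$. This matrix has a positive top eigenvector. By (3), we can therefore choose $a$ so that

$$
b/(a+\sigma^2)=e^{2C(\kappa_0,\sigma)}. \tag{7}
$$

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ for $|u|^2\le(1-2\varepsilon)bd$ and to $1$ for $|u|^2\ge(1-\varepsilon)bd$, with $\|\nabla\chi\|_\infty=O(d^{-1/2})$. The code $E=\{U_j\}$ is a Poisson process on $\mathbb R^d$ of intensity $\lambda=d\,(2\pi eb)^{-d/2}e^{\varepsilon d}$. Define

$$
M(\mu)=\frac1\lambda\sum_j(\chi\phi_b)(U_j-\mu),\qquad w_j(\mu)=\frac{\chi(U_j-\mu)}{\max\{1,M(\mu)\}},
$$

$$
G_\mu(x)=\frac1\lambda\sum_jw_j(\mu)\,g_\mu(U_j,x),\qquad H_\mu(x)=\frac1\lambda\sum_j\big(1-w_j(\mu)\big)\,g_\mu(U_j,x).
$$

Put $\delta=\mathbb E(1-M(\mu))_+$. It is positive and does not depend on $\mu$. The watermark has density

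$$
R_E(\mu)=G_\mu+(1-M(\mu))_+\,\mathbb E H_\mu/\delta. \tag{8}
$$

Intuitively, the sampler picks a code point and draws the token around it. The second term of (8) is rarely used and removes all bias. The analysis is in Appendix B.

### 5.3 Maintaining Sampling Efficiency

As in [1], we can instead let the law of the output given $E$ depend on the draft model. For Gaussian tokens this removes the loss to first order, even though the detector knows neither model.

**Theorem 10 (Maintaining Sampling Efficiency).** *For every $\sigma>0$, there are schemes in the two reweight framework, and scores $S$, such that for all $\mu,\nu$ the output has law $P_\mu$, the rejection probability is exactly $\tau(|\mu-\nu|)$, and*

$$
\mathbb E\,S(X+\sigma Z,E)\ge(1-o(1))\,d\,C(\infty,\sigma)
$$

*uniformly in $\mu,\nu$ as $d\to\infty$.*

The algorithm uses two independent codes $E_1,E_2$ for the watermark (8).

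1. Draw $\tilde X\sim R_{E_1}(\nu)$ and $X'\sim R_{E_2}(\mu)$.
2. Output $\tilde X$ with probability $\min\{1,\phi(\tilde X-\mu)/\phi(\tilde X-\nu)\}$.
3. Otherwise put $u=(\mu-\nu)/|\mu-\nu|$. Output $X'$, with its coordinate along $u$ redrawn from the normalized residual $\big(\mathcal N(\langle\mu,u\rangle,1)-\mathcal N(\langle\nu,u\rangle,1)\big)_+$.

The proof is in Appendix B. The gap $C(\infty,\sigma)-C(\kappa,\sigma)$ is therefore the price of requiring that the watermarked output not depend on the draft model.

## 6 Conclusion

For Gaussian tokens, the trade-off between watermark strength and sampling efficiency depends on robustness. A watermark that only has to survive small noise can maintain both exactly. One that has to survive noise as large as the sampling noise must pay in rejections for any positive strength per coordinate, and (1) gives the exact price.

## A Related Works

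### A.1 Watermarking with Speculative Sampling

He et al. [6] measure strength by the mutual information between token and code. They show that a pseudorandom acceptance coin attains maximal strength at the optimal acceptance rate. Their measure presumes known distributions, and they note that it does not guarantee optimal detection. Theorem 10 gives such a guarantee for Gaussian tokens, with a score that uses neither model.

Maintaining strength in the sense of [1] is a form of the drafter invariance of Daliri et al. [8], which is closely tied to correlated sampling [9]. Liu et al. [7] improve acceptance under a weaker form of invariance by using several drafts. They leave a characterization of the trade-off open.

### A.2 Gaussian Watermarking and Lattices

The endpoint $C(\infty,\sigma)$ is Costa's dirty-paper capacity [11], and Chen and Wornell [12] developed watermarking by dithered quantization. Jeon et al. [23] apply dirty-paper coding to pretrained generators. These works do not impose constraint (2). The watermark (8) combines Costa's auxiliary variable with a smoothed likelihood encoder [22].

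For $d=1$, Wilson's layered multishift coupler [13] already gives a watermark as in part 1 of Theorem 5. It slices the Gaussian into intervals, which tile the line. Balls do not tile in higher dimensions. The vector constructions of [14, 15] produce Gaussian marginals, but they are not designed to couple all pairs of means maximally.

Interpolating at square roots of integers by superposing complex Gaussians is an idea we take from Radchenko and Viazovska [16]. Lemma 7 must in addition keep the functions radially decreasing. The partially correlated noise in the proof of Theorem 1 is the coupling of Bai et al. [10]. The entropy bound in Lemma 3 is the $L^1$ logarithmic Sobolev inequality [21].

## B Proofs

**Proof of Lemma 3.** Let $q$ be the prior density of $\mu$, let $F=(X,E)$, and let $p_F$ be the conditional law of $\mu$ given $F$. We use the norm $\|\cdot\|=2\operatorname{TV}$ on measures. The laws of $(\mu+v,F)$ and $(\mu,F)$ have the same $F$-marginal, so their distance equals $\mathbb E\|p_F(\cdot-v)-p_F\|$. Computing the same distance by conditioning on the first coordinate, and using (2), gives

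$$
\begin{aligned}
\mathbb E\|p_F(\cdot-v)-p_F\|&\le\|q(\cdot-v)-q\|+\int q(y)\,\mathbb E\|R_E(y-v)-R_E(y)\|\,dy\\
&\le\sqrt{2/\pi}\,(\kappa+1/T)\,|v|.
\end{aligned}
$$

Let $|D_up|$ be the total variation of the distributional derivative of $p$ in the unit direction $u$. By lower semicontinuity and Fatou's lemma, $\mathbb E|D_up_F|\le\sqrt{2/\pi}\,(\kappa+1/T)$ for every $u$. In particular, $p_F$ almost surely has a density of bounded variation.

For $u$ uniform on the sphere, the average of $|D_up|$ is $|Dp|\,\mathbb E|u_1|$, where $|Dp|$ is the total variation of the gradient. For a standard Gaussian $Z$ we have $\mathbb E|u_1|\cdot\mathbb E|Z|=\sqrt{2/\pi}$. Hence

$$
\mathbb E|Dp_F|\le(\kappa+1/T)\,\mathbb E|Z|\le(\kappa+1/T)\sqrt d .
$$

Let $\omega_d$ be the volume of the unit ball. The sharp Sobolev inequality [20] states that $|Dp|\ge d\,\omega_d^{1/d}\|p\|_{d/(d-1)}$. Jensen's inequality gives $h(p)\ge-d\log\|p\|_{d/(d-1)}$. Combining these and applying Jensen's inequality once more,

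$$
h(\mu\mid F)\ge d\log\frac{\sqrt d\,\omega_d^{1/d}}{\kappa+1/T}.
$$

Finally, Stirling's bound gives $\omega_d\ge(2\pi e/d)^{d/2}(\pi d)^{-1/2}e^{-1/(6d)}\ge(2\pi e/d)^{d/2}(4d)^{-1/2}$. ∎

**Proof of Lemma 6.** By (5), $R_E(\mu)$ is a probability measure. For any $g\ge0$, averaging over the shift gives

$$
\mathbb E_D\Big[\operatorname{vol}(L_j)\sum_{x\in L_j+D}g(x)\Big]=\int g. \tag{9}
$$

So $\mathbb E\,R_E(\mu)$ has density $\sum_jp_jf_j(x-\mu)=\phi(x-\mu)$. Likewise,

$$
\mathbb E\operatorname{TV}(R_E(\mu),R_E(\nu))=\frac12\int\sum_jp_j\,|f_j(x-\mu)-f_j(x-\nu)|\,dx.
$$

For fixed $x$, each difference is zero or has the sign of $|x-\nu|-|x-\mu|$. The sum can therefore be moved inside the absolute value, which gives $\operatorname{TV}(P_\mu,P_\nu)$.

By (9), the function $S(y,E)=\log\big(\operatorname{vol}(L_J)\sum_{x\in L_J+D}\phi_{\sigma^2}(y-x)\big)$ is a score. Keeping only the term $x=X$ gives $S(Y,E)\ge\log\operatorname{vol}(L_J)+\log\phi_{\sigma^2}(\sigma Z)$. Taking expectations completes the proof. ∎

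**Proof of Lemma 7.** For complex $v$ with $\operatorname{Re}v>0$, the function $\phi_v(x)=(2\pi v)^{-d/2}e^{-|x|^2/(2v)}$ has Fourier transform $e^{-vs}$, where $s=|\xi|^2/2$. We correct $\phi$ by a superposition of these functions.

*Step 1: the contours.* The circle $\operatorname{Re}(1/v)=1/c$ has diameter $[0,c]$, and $\theta_1<c$. Let $\gamma_1$ be the arc of its right half that runs from $u-i\theta_1/2$ through $c$ to $u+i\theta_1/2$, for the appropriate real $u$. On this arc, $\operatorname{Re}v=cz$ and $|v|^2=c^2z$ with $z\in[1/2,1]$. Hence

$$
\Psi(v):=\operatorname{Re}v-1-c\log|v|=(c-1-c\log c)+c\big(z-1-\tfrac12\log z\big)<0.
$$

Indeed, the first bracket is negative. The second is convex in $z$ and nonpositive at $z=1/2$ and $z=1$.

By compactness we can choose $\delta_0>0$ and $\theta_2\in(0,\theta_1)$, with $\theta_2/\theta_1$ a quadratic irrational, such that

$$
\operatorname{Re}(1/v)\ge1\quad\text{and}\quad\Psi(v)\le-\delta_0\qquad\text{on }K=\gamma_1+i[-\theta_2/2,\theta_2/2].
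$$

In particular $|v|\le1$ on $K$. Let $\gamma_2$ be the segment from $u-i\theta_2/2$ to $u+i\theta_2/2$. The four paths $\gamma_1\pm i\theta_2/2$ and $\gamma_2\pm i\theta_1/2$ lie in $K$.

*Step 2: interpolation.* For $j\in\{1,2\}$ and $k\ge m$, put $j'=3-j$ and $s_0=2\pi k/\theta_j$, and define

$$
\ell_{j,k}(s)=e^{-s_0}\,\frac{\sin(\theta_{j'}s/2)}{\sin(\theta_{j'}s_0/2)}\cdot\frac1{i\theta_j}\int_{\gamma_j}e^{-v(s-s_0)}\,dv .
$$

The last factor equals

$$
e^{-u(s-s_0)}\,\frac{\sin(\theta_j(s-s_0)/2)}{\theta_j(s-s_0)/2}.
$$

So $\ell_{j,k}$ is real on $\mathbb R$ and equals $e^{-s_0}$ at $s_0$. It vanishes at every other point of $\frac{2\pi}{\theta_1}\mathbb Z\cup\frac{2\pi}{\theta_2}\mathbb Z$, including $0$.

*Step 3: size.* Expanding $\sin(\theta_{j'}s/2)$ into exponentials gives $\ell_{j,k}(s)=\int e^{-vs}\Lambda_{j,k}(dv)$, for a complex measure $\Lambda_{j,k}$ on the four paths. Quadratic irrationals are badly approximable, so $1/|\sin(\pi k\theta_{j'}/\theta_j)|=O(k)$. Hence $|\Lambda_{j,k}|$ has density $O(k)\,e^{s_0(\operatorname{Re}v-1)}$ with respect to arc length. The implied constants depend only on $\theta_1$, $\theta_2$ and $c$.

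By (6) and $\theta_2<\theta_1$, we have $d/2+1\le cs_0$. So on $K$,

$$
e^{s_0(\operatorname{Re}v-1)}|v|^{-d/2-1}\le e^{s_0\Psi(v)}\le e^{-\delta_0s_0}.
$$

Thus $\Lambda=\sum_{k\ge m}(p_2\Lambda_{2,k}-p_1\Lambda_{1,k})$ satisfies

$$
\int|v|^{-d/2-1}\,d|\Lambda|\le O(1)\sum_{k\ge m}k\,e^{-2\pi\delta_0k/\theta_1}\le\min\{p_1,p_2\}
$$

once $m\ge m_0$, where $m_0$ does not depend on $d$.

*Step 4: the splitting.* Put $\psi=\int\phi_v\,\Lambda(dv)$, and set

$$
f_1=\phi+\psi/p_1,\qquad f_2=\phi-\psi/p_2.
$$

Then $p_1f_1+p_2f_2=\phi$. The transform $\hat\psi=\sum_{k\ge m}(p_2\ell_{2,k}-p_1\ell_{1,k})(|\xi|^2/2)$ is real and even, so $\psi$ is real. By Step 2, $\hat f_j(0)=1$ and $\hat f_j$ has the required zeros.

Regard these functions as functions of $t=|x|^2/2$. Since $\operatorname{Re}(1/v)\ge1$ on $K$,

$$
|\partial_t\psi|\le(2\pi)^{-d/2}e^{-t}\int|v|^{-d/2-1}\,d|\Lambda|\le\min\{p_1,p_2\}\,|\partial_t\phi| .
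$$

So each $f_j$ is nonincreasing in $t$. It tends to $0$ at infinity, and is therefore nonnegative. ∎

**Proof of Proposition 8.** Since $f_j$ is radial, $\hat f_j(\xi)=G(|\xi|^2)$, where $G(z^2)=\int f_j(x)\cos(zx_1)\,dx$. The bound $0\le f_j\le\phi/p_j$ shows that $G$ is entire, with $|G(s)|\le e^{|s|/2}/p_j$. Also $G(0)=1$. By Jensen's formula, $G$ has $O(s)$ zeros in $[0,s]$.

By (5), $G$ vanishes at the squared length of every nonzero vector of $2\pi L_j^*$. Götze [19] proved that if a positive definite form in $d\ge5$ variables is not a multiple of a rational form, then the gaps between its consecutive values at integer points tend to zero. That would give $G$ too many zeros. So the Gram matrix of $L_j^*$ is a multiple of a rational matrix, and so is its inverse, the Gram matrix of $L_j$. ∎

**Proof of Theorem 9.** The upper bound follows from Theorem 1. For the lower bound we analyze (8). Almost surely the series defining it converge locally uniformly, together with their derivatives, and we ignore the exceptional null set. We write $\partial$ for the derivative in $\mu$ along a unit vector. All error terms are uniform in $\mu$ and in the direction.

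*Unbiasedness.* By Campbell's formula, $\mathbb E(G_\mu+H_\mu)=\phi(\cdot-\mu)$. The mass of $G_\mu$ is $\min\{1,M(\mu)\}$, so $\mathbb EH_\mu$ has mass $\delta$. Hence (8) is a probability density, and its mean is $\phi(\cdot-\mu)$.

*Concentration.* On the support of $\chi$ we have $\phi_b\le\lambda/d$. Therefore $\mathbb EM=\int\chi\phi_b\to1$ and $\operatorname{Var}M\le1/d$, which gives $\delta\to0$. Moreover $\mathbb E\,\partial M=0$, and

$$
\operatorname{Var}\partial M=\frac1\lambda\int\big(\partial(\chi\phi_b)\big)^2\le\frac1d\int\phi_b(u)\big(\|\nabla\chi\|_\infty+|u_1|/b\big)^2du=O(1/d).
$$

*Overhead.* The pair $(U,X)$ is in linear bijection with $(V,\mu+N')$, and $N'$ has variance $\kappa_0^{-2}$ per coordinate. So, with $t=|\mu-\nu|$,

$$
\tfrac12\|g_\mu-g_\nu\|_1=\tau(\kappa_0t),\qquad\iint(\partial g_\mu)^2/g_\mu=\kappa_0^2 .
$$

By the Cauchy–Schwarz inequality and Campbell's formula,

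$$
\mathbb E\,\frac1\lambda\sum_j(1-w_j)\int|\partial g_\mu(U_j,x)|\,dx\le\kappa_0\sqrt\delta .
$$

Along any line, $w_j$ is locally Lipschitz, and almost everywhere

$$
|\partial w_j|\le\|\nabla\chi\|_\infty+\chi(U_j-\mu)\,|\partial M|/\max\{1,M\}^2.
$$

It follows that

$$
\mathbb E\|\partial H_\mu\|_1\le\kappa_0\sqrt\delta+\|\nabla\chi\|_\infty+\mathbb E|\partial M|=o(1).
$$

Integrating along the segment from $\mu$ to $\nu$ shows that $\mathbb E\|H_\mu-H_\nu\|_1$ and $\mathbb E|M(\mu)-M(\nu)|$ are both $o(1)\,t$.

Now write $G_\mu=\lambda^{-1}\sum_jg_\mu(U_j,\cdot)-H_\mu$ in (8). The triangle inequality gives

$$
\mathbb E\|R_E(\mu)-R_E(\nu)\|_1\le\|g_\mu-g_\nu\|_1+2\,\mathbb E\|H_\mu-H_\nu\|_1+\mathbb E|M(\mu)-M(\nu)| .
$$

By concavity of $\tau$, the left side of (2) is thus at most $\kappa_0\tau(t)+o(1)\,t$. Define $t_0$ by $\kappa\tau(t_0)=1$. For $t\ge t_0$, (2) is trivial. For $t\le t_0$, concavity gives $t\le\kappa t_0\tau(t)$. So (2) holds for all $\mu,\nu$ once $d$ is large.

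*Strength.* Since $w_j\le1$, Campbell's formula gives, for $X\sim R_E(\mu)$,

$$
\Pr\Big(\min_j|X-U_j|^2>ad+d^{2/3}\Big)\le\delta+\Pr\big(|V|^2>ad+d^{2/3}\big)\to0. \tag{10}
$$

The noise $Z$ is independent of $(X,E)$. So with probability $1-o(1)$, some $j$ has $|Y-U_j|^2\le(a+\sigma^2+o(1))\,d$. Consider

$$
S(y,E)=\log\Big(\frac12+\frac1{2\lambda}\sum_j\phi_{a+\sigma^2}(y-U_j)\Big). \tag{11}
$$

This is a score by Campbell's formula, and $S\ge-\log2$ always. On the event above, (7) gives

$$
S(Y,E)\ge\frac d2\log\frac b{a+\sigma^2}-\varepsilon d-o(d)=d\,C(\kappa_0,\sigma)-\varepsilon d-o(d).
$$

Hence $\liminf_dW^*_d(\kappa,\sigma)/d\ge C(\kappa_0,\sigma)-\varepsilon$. Let $\varepsilon\to0$ and $\kappa_0\to\kappa$. ∎

**Proof of Theorem 10.** The residual $(P_\mu-P_\nu)_+$ is the product of the one-dimensional residual along $u$ and the marginal of $P_\mu$ on $u^\perp$. Averaged over the codes, $\tilde X\sim P_\nu$, and $X'\sim P_\mu$ is independent of the acceptance decision. So the algorithm is standard speculative sampling on average. Its output has law $P_\mu$, and it rejects with probability $\tau(|\mu-\nu|)$.

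On acceptance, $X=\tilde X$. On rejection,

$$
|X-X'|\le|\langle X-\mu,u\rangle|+|\langle X'-\mu,u\rangle|.
$$

Unconditionally, both inner products are standard normal. Together with (10), this shows that with probability $1-o(1)$, uniformly in $\mu,\nu$, the output lies within distance $(1+o(1))\sqrt{ad}$ of a point of $E_1\cup E_2$.

This union is a Poisson process of intensity $2\lambda$. The score (11), with $2\lambda$ in place of $\lambda$, therefore has mean at least $d\,C(\kappa_0,\sigma)-\varepsilon d-o(d)$, as before. Letting $\kappa_0\to\infty$ and $\varepsilon\to0$ slowly with $d$ completes the proof. ∎

## C Limitation

One case is not settled exactly. For $\kappa=1$ and $\sigma<1$, our bounds differ by up to one nat per coordinate. In particular, we do not know whether overhead $1$ allows strength $\Theta(d)$ when $1/e\le\sigma<1$.

The constructions are information-theoretic. We give no polynomial-time samplers or detectors for them, and we report no experiments.

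The analysis covers one step with a fresh code known to the detector, a common covariance, and additive Gaussian noise. In a diffusion model, later steps transform a sample in ways that additive noise only approximates.
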